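\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}{Example}

\newcommand{\real}{\mathbb R}
\newcommand{\ERRE}{\mathcal R}
\newcommand{\Pstar}{\mathbf P_*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\INT}{int}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Which polyhedral decompositions come from\\ multi-parametric LCPs?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solving a multi-parametric linear complementarity problem (pLCP) with a sufficient matrix decomposes the
feasible parameters into critical regions. We ask which decompositions occur. The main result is that every
facet-to-facet decomposition of a convex polygon does, without refinement and whether or not it has a convex
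lifting. A linear program with parameters in both the cost and the right hand side is enough. Every planar
triangulation with $m$ vertices even occurs in general position, for a skew-symmetric matrix of order $m$. In
every dimension we characterize the optimal-partition decompositions of parametric linear programs by
expansive motions of their cells, and in the plane we make this criterion combinatorial. Neither hypothesis
of the main result can be dropped. There is a decomposition of a hexagon into ten triangles that occurs for
no sufficient matrix, and for each $\kappa$ there is a three-dimensional triangulation that occurs for no
$\Pstar(\kappa)$-matrix, hence for no convex quadratic program.
\end{abstract}

\section{Introduction}
For a real square matrix $M$, the multi-parametric linear complementarity problem (pLCP) asks for vectors $w$
and $z$, as functions of a parameter $\theta\in\real^d$, such that
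\begin{equation}\label{eq:pLCP}
  w-Mz=q+Q\theta,\quad w\ge0,\quad z\ge0,\quad w^Tz=0\enspace.
\end{equation}
The optimality conditions of a parametric linear program (pLP) have this form with $M$ skew-symmetric, and
those of a convex quadratic program have it with $M$ positive semidefinite. For every sufficient
matrix,\footnote{The matrix classes are defined in Appendix~\ref{app}.} the algorithm of Columbano, Fukuda
and Jones~\cite{CFJ} cuts the set of feasible parameters into convex polyhedra, the critical regions, on each
of which a solution is affine. We ask which decompositions can be obtained in this way.

The answer is classical for a pLP whose parameters appear only in the right hand side, or only in the cost.
The pieces of its value function form a \emph{regular} decomposition, that is, the domains of linearity of a
convex piecewise affine function, and all regular decompositions occur~\cite{WW,DRS}. Such a function is
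called a convex lifting. Its existence is a real restriction~\cite{Aur}, which already fails for a planar
triangulation with six vertices. Inverse parametric programming works around this restriction. Hempel,
Goulart and Lygeros~\cite{HGL} obtain every continuous piecewise affine function from a pLP, but do not
prescribe its regions. Nguyen et al.~\cite{Ngu} keep the regions when a convex lifting exists and subdivide
them otherwise. For more general problems it is known that adjacent regions need not meet
facet-to-facet~\cite{Spj,CFJ}. We know of no earlier characterization beyond the regular case, and of no
decomposition previously shown to be impossible for all sufficient matrices.

This paper shows that with two parameters regularity is not needed at all. Every facet-to-facet decomposition
of a convex polygon is exactly the set of full-dimensional critical regions of a pLP
(Theorem~\ref{thm:complex}). For a triangulation there is a skew-symmetric pLCP, with one complementary pair
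per vertex, that also satisfies the general position assumption of~\cite{CFJ} (Theorem~\ref{thm:triang}).
Only the regions are prescribed here; the solution is allowed to jump between them.

The reason is a criterion that replaces convex liftings. Regard the cells as rigid bodies. The gradients of a
convex lifting are translation velocities under which no distance decreases. A skew-symmetric matrix allows
the cells to rotate as well, and allows nothing more (Theorem~\ref{thm:criterion}). In the plane the required
motions are built from a random walk on the edges, which also tells exactly when they exist
(Theorem~\ref{thm:walk}).

We then show that the main result is sharp in two respects, even for degenerate problems with lexicographic
tie-breaking. Without the facet-to-facet hypothesis it fails for the whole class of sufficient matrices
(Theorem~\ref{thm:ten}). With three or more parameters it fails for triangulations, for positive semidefinite
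matrices and for each class $\Pstar(\kappa)$ (Theorem~\ref{thm:three}).

Several tools are adapted from other subjects. Expansive motions come from the theory of
linkages~\cite{CDR,RSS}, and random walks with zero drift on convex tilings were used by Kenyon and
Sheffield~\cite{KS}. The matrix of Section~\ref{sec:triang} is a finite analogue of Krauss's representation
of monotone operators by skew-symmetric saddle functions~\cite{Kra}. Our linear programs split the parameter
among the cells as in disjunctive programming~\cite{Bal}. Lemma~\ref{lem:exchange} is a quantitative form of
a first-order condition of E.-Nagy and V\'egh~\cite[Theorem~1.4]{EV}.

Section~\ref{sec:defs} makes the question precise, and Section~\ref{sec:motions} proves the two criteria.
Section~\ref{sec:real} contains the constructions and Section~\ref{sec:obstr} the obstructions. A numerical
instance is given in Section~\ref{sec:example}.

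\section{Parametric LCPs and their decompositions}\label{sec:defs}

Throughout, $M\in\real^{n\times n}$ is sufficient and $Q\in\real^{n\times d}$ has rank $d\ge1$. We write
$q(\theta):=q+Q\theta$, $A:=[I\ \ {-M}]$ and $x=(w,z)\in\real^{2n}$. A vector $x$ satisfying~\eqref{eq:pLCP}
is a \emph{solution at $\theta$}, and $\Theta_f$ is the set of parameters that have a solution. A pLP
\begin{equation}\label{eq:pLP}
  \min\{c(\theta)^Tu \mid Gu\ge b(\theta),\ u\ge0\}\enspace,
\end{equation}
with $b$ and $c$ affine, is identified with the pLCP given by
$M=\left[\begin{smallmatrix}0&-G^T\\G&0\end{smallmatrix}\right]$ and $q(\theta)=(c(\theta),-b(\theta))$.

The indices of $w_i$ and $z_i$ are complements of each other, and $\bar\jmath$ denotes the complement of $j$.
A set $J\subseteq\{1,\dots,2n\}$ is \emph{complementary} if it contains no such pair. For such a set,
$\ERRE_J$ is the polyhedron of parameters that have a solution supported on $J$. A \emph{complementary basis}
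$B$ is a complementary set indexing $n$ linearly independent columns of $A$, and $\ERRE_B$ is its
\emph{critical region}. Its \emph{basic solution} $x^B(\theta)$ is the vector supported on $B$ with
$Ax^B(\theta)=q(\theta)$.

For $x=(w,z)$ and $x'=(w',z')$ we put
\[
  x\circ x':=(w_iz'_i+w'_iz_i)_{i=1}^n,\qquad \ip{x}{x'}:=w^Tz'+w'^Tz\enspace.
\]
Two solutions at the same parameter satisfy $\ip{x}{x'}=0$ by Theorem~\ref{thm:cross}. Hence the union
$\sigma(\theta)$ of the supports of all solutions at $\theta\in\Theta_f$ is complementary, and by averaging it
is itself the support of a solution.

\begin{defi}
  A \emph{decomposition} $K$ of a $d$-polytope $\Theta\subset\real^d$ is a finite set of $d$-polytopes, its
  \emph{cells}, with disjoint interiors and union $\Theta$. It is a \emph{complex}, or facet-to-facet, if any
  two cells meet in a common face, possibly empty. A \emph{triangulation} is a complex of simplices.
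\end{defi}

In a degenerate problem critical regions may overlap, so the question can be read in more than one way. The
constructions of Section~\ref{sec:real} satisfy the most demanding reading.

\begin{defi}
  A pLCP \emph{realizes} $K$ if $\Theta_f=\Theta$ and every cell $P$ is the critical region of a complementary
  basis $B(P)$ whose basic variables are all positive on $\INT P$. A pLCP is in \emph{general
  position}~\cite{CFJ} if every complementary basis with a nonempty critical region has all its basic
  variables positive at some parameter.
\end{defi}

\begin{rem}\label{rem:unique}
  If the basic variables of $B$ are positive at $\theta$, then $\sigma(\theta)=B$. Thus $x^B(\theta)$ is the
  only solution at $\theta$, and $\theta$ lies in the critical region of no other basis. Consequently a pLCP
  that realizes $K$ has no full-dimensional critical regions besides the cells, and the algorithm
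  of~\cite{CFJ} returns $K$.
\end{rem}

The obstructions of Section~\ref{sec:obstr} apply to a weaker reading, which allows ties to be broken by a
perturbation.

\begin{defi}\label{def:yield}
  A pLCP \emph{yields} $K$ if there are complementary bases $B(P)$ with $\ERRE_{B(P)}=P$ for all $P\in K$, and
  a vector $e\in\real^n$ with the following property. Let $\xi^P$ be the vector supported on $B(P)$ with
  $A\xi^P=e$. Then $\xi^P_j>0$ for every $j\in B(P)$ such that $x^{B(P)}_j$ vanishes identically.
\end{defi}

A pLCP yields the decomposition that the algorithm of~\cite{CFJ} returns for it. Indeed, take
$e=(\epsilon,\epsilon^2,\dots,\epsilon^n)$ with $\epsilon>0$ small. Each returned basis has positive basic
variables at some right hand side $q(\theta)+e$, because the perturbed problem is in general position.

Finally, there is a canonical notion that involves no choice of bases. For linear programs it is the
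decomposition by optimal partitions~\cite{BRT}.

\begin{defi}
  A set $J$ is a \emph{generic support} if $\sigma(\theta)=J$ on a nonempty open subset of $\real^d$ contained
  in $\Theta_f$. We call $K$ the \emph{invariancy decomposition} of the pLCP if $\Theta_f=\Theta$ and the
  cells are the polyhedra $\ERRE_J$ of the generic supports.
\end{defi}

By Fourier--Motzkin elimination, $\sigma$ is locally constant outside finitely many hyperplanes. A pLCP that
realizes $K$ also yields $K$ and has $K$ as its invariancy decomposition.

\section{Skew-symmetric matrices and expansive motions}\label{sec:motions}

We write $\hat\theta:=(1,\theta)$ and identify affine functions on $\real^d$ with linear functions on
$\real^{d+1}$. A \emph{form} is a function $\omega(\theta,\theta')$ that is affine in each argument and changes
sign when the arguments are exchanged. The forms are exactly the functions
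\[
  \omega(\theta,\theta')=g(\theta)^T(\theta'-\theta)=g(\theta')^T(\theta'-\theta)\enspace,
\]
where $g(\theta)=t+\Omega\theta$ with $\Omega$ skew-symmetric, that is, where $g$ is the velocity field of a
rigid motion.

\begin{defi}
  An \emph{expansive motion} of $K$ assigns a form $\omega_P$ to each cell so that the differences
  $\Delta_{PR}:=\omega_R-\omega_P$ satisfy
  \begin{equation}\label{eq:expansive}
    \Delta_{PR}(\theta,\theta')\ge0\qquad\text{for all }P,R\in K,\ \theta\in P,\ \theta'\in R\enspace.
  \end{equation}
  It is \emph{separating} if the forms $\omega_P$ are distinct. It is \emph{strict} if equality holds
  in~\eqref{eq:expansive} only when $\theta,\theta'\in P\cap R$.
\end{defi}

In terms of velocities, \eqref{eq:expansive} reads $(g_R(\theta')-g_P(\theta))^T(\theta'-\theta)\ge0$, so no
distance decreases to first order. By antisymmetry, equality always holds when $\theta,\theta'\in P\cap R$.

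\subsection{A criterion in every dimension}

\begin{lem}\label{lem:forms}
  Let $M$ be skew-symmetric. Every generic support $J$ has a form $\omega_J$ such that
  \begin{equation}\label{eq:omegaJ}
    z^Tq(\theta')=-\omega_J(\theta,\theta')\qquad\text{for all }\theta'
  \end{equation}
  whenever $(w,z)$ is a solution at $\theta$ supported on $J$. These forms are distinct,
  $\omega_{J'}-\omega_J\ge0$ on $\ERRE_J\times\ERRE_{J'}$, and the polyhedra $\ERRE_J$ have disjoint interiors.
\end{lem}
\begin{proof}
  Skew-symmetry gives $\ip{x}{x'}=z^TAx'+z'^TAx$ for all $x,x'$. The columns indexed by $J$ span $q(\theta)$ on
  an open set, hence for all $\theta$. So there is an affine map $x^J=(w^J,z^J)$ supported on $J$ with
  $Ax^J(\theta)=q(\theta)$. Put $\omega_J(\theta,\theta'):=z^J(\theta')^Tq(\theta)$. If $x$ is supported on $J$
  and $Ax=q(\theta)$, then $\ip{x}{x^J(\theta')}=0$, which is~\eqref{eq:omegaJ}. The case $x=x^J(\theta)$
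  shows that $\omega_J$ is a form.

  Let $x,x'$ be solutions at $\theta,\theta'$ supported on $J,J'$. By~\eqref{eq:omegaJ},
  \[
    (\omega_{J'}-\omega_J)(\theta,\theta')=\ip{x}{x'}\ge0\enspace.
  \]
  Suppose that $\omega_J=\omega_{J'}$. Choose $\theta$ in an open set where $\sigma=J$, and $x'$ with support
  exactly $J'$. Then $(1-t)x+tx'$ is a solution at $(1-t)\theta+t\theta'$, and a small $t>0$ gives
  $J'\subseteq J$. By symmetry $J=J'$. Finally, if $\ERRE_J$ and $\ERRE_{J'}$ share a nonempty open set $U$,
  then the form $\omega_{J'}-\omega_J$ is nonnegative on $U\times U$. It therefore vanishes, and $J=J'$.
\end{proof}

\begin{thm}\label{thm:criterion}
  For a decomposition $K$ of a $d$-polytope the following are equivalent:
  \begin{enumerate}
  \item $K$ is the invariancy decomposition of a pLP,
  \item $K$ is the invariancy decomposition of a pLCP with a skew-symmetric matrix,
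  \item $K$ has a separating expansive motion.
  \end{enumerate}
\end{thm}
\begin{proof}
  The first statement implies the second, which implies the third by Lemma~\ref{lem:forms}. Given a separating
  expansive motion, take a variable $\lambda_{Rv}$ for each cell $R$ and each vertex $v$ of $R$, and consider
  \[
    \min\Big\{\sum\omega_R(\theta,v)\lambda_{Rv}\ \Big|\ \sum\lambda_{Rv}\hat v=\hat\theta,\ \lambda\ge0\Big\}\enspace.
  \]
  Writing each equation as two inequalities gives a pLP~\eqref{eq:pLP} with $Q$ of rank $d$ and
  $\Theta_f=\Theta$.

  Let $\theta\in P$. Express $\theta$ using only the variables $\lambda_{Pv}$, and take the affine function
  $\omega_P(\theta,\cdot)$ as the dual vector. The reduced costs are $\Delta_{PR}(\theta,v)$, which are
  nonnegative and vanish for $R=P$. This is therefore a solution of the pLCP. It satisfies
  \[
    z^Tq(\theta')=\sum_v\omega_P(\theta',v)\lambda_{Pv}-\omega_P(\theta,\theta')=-2\omega_P(\theta,\theta')\enspace.
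  \]
  Hence $\omega_J=2\omega_P$ whenever $\theta\in P$ and $\sigma(\theta)=J$ is a generic support. Both families
  of forms consist of distinct members, so this matches cells and generic supports bijectively, and
  $P\subseteq\ERRE_J$ for matched pairs. The polyhedra $\ERRE_J$ lie in $\Theta$ and have disjoint interiors,
  so $P=\ERRE_J$.
\end{proof}

\begin{rem}
  The third statement is a linear feasibility problem of polynomial size in the vertex lists of the cells.
  Impose~\eqref{eq:expansive} at pairs of vertices, and for each $P\ne R$ require these values to sum to at
  least~$1$.
\end{rem}

\subsection{Expansive motions in the plane}

Let $d=2$. A \emph{node} is a vertex of a cell, and a \emph{wall} is a one-dimensional intersection of two
cells. A wall joins two nodes $u,v$ and contains no other node. It gives two \emph{arcs} $(v,u)$ and $(u,v)$.
A \emph{balanced flow} is a nonnegative function $f$ on the arcs such that
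\begin{equation}\label{eq:balance}
  \sum_uf(v,u)=\sum_uf(u,v),\qquad \sum_uf(v,u)(u-v)=0
\end{equation}
at every node $v\in\INT\Theta$. Each form can be written uniquely as
$\omega_P(\theta,\theta')=\det(\rho_P,\hat\theta,\hat\theta')$ with $\rho_P\in\real^3$.

\begin{lem}\label{lem:flow}
  Up to adding one form to all cells, expansive motions correspond to balanced flows through
  \begin{equation}\label{eq:jump}
    \rho_R-\rho_P=f(v,u)\,\hat u-f(u,v)\,\hat v\enspace,
  \end{equation}
  where $P$ is the cell to the left of the arc $(v,u)$ and $R$ the cell to its right. The motion is separating
  if and only if $f(v,u)+f(u,v)>0$ for every wall. If $K$ is a complex and $f$ is positive on all arcs, then
  the motion is strict.
\end{lem}
\begin{proof}
  For an expansive motion $\Delta_{PR}(u,v)=0$, so $\rho_R-\rho_P$ is a combination of $\hat u$ and $\hat v$.
  Thus~\eqref{eq:jump} defines $f$, consistently with reversal of the arc. For $\theta\in\INT P$ we have
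  $\Delta_{PR}(\theta,v)=f(v,u)\det(\hat v,\hat u,\hat\theta)$ with a positive determinant, so $f(v,u)\ge0$.
  The differences~\eqref{eq:jump} sum to zero around an interior node, and this is exactly~\eqref{eq:balance}.

  Conversely, let $f$ be a balanced flow. As $\Theta$ is simply connected, the cycles of the adjacency graph
  of the cells are generated by those around interior nodes. Hence~\eqref{eq:jump} has a solution, unique up
  to a common summand. Let $\theta\in\INT P$ and $\theta'\in\INT R$, where $P\neq R$, be joined by a segment
  that avoids the nodes. It crosses walls $[v_1,u_1],\dots,[v_l,u_l]$, labelled with $u_k$ on its left.
  Summing~\eqref{eq:jump} gives
  \begin{equation}\label{eq:chain}
    \Delta_{PR}(\theta,\theta')=\sum_{k=1}^l\Big(f(v_k,u_k)\,|\det(\hat\theta,\hat\theta',\hat u_k)|
      +f(u_k,v_k)\,|\det(\hat\theta,\hat\theta',\hat v_k)|\Big)\enspace.
  \end{equation}
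  Any pair in $P\times R$ is a limit of such pairs crossing one fixed sequence of walls, so~\eqref{eq:chain}
  holds for it too. The motion is therefore expansive. If every wall carries flow, then~\eqref{eq:chain} is
  positive for a segment avoiding the nodes, and the motion is separating. If a wall carries none, its two
  cells have the same form.

  Finally let $K$ be a complex, let $f>0$, and suppose that~\eqref{eq:chain} vanishes. If $\theta=\theta'$,
  this point is in $P\cap R$. Otherwise all $l$ walls lie on the line $L$ through $\theta$ and $\theta'$. Each
  wall is a whole edge of its two cells, so these have the same intersection with $L$. Hence
  $P\cap L=R\cap L$, and this set contains $\theta$ and $\theta'$.
\end{proof}

\begin{defi}
  A \emph{T-node} is a node that lies in the relative interior of an edge of some cell. An arc is
  \emph{admissible} unless it starts at a T-node and does not run along that edge. A wall is
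  \emph{accessible} if it is traversed by a walk of admissible arcs that starts on the boundary of $\Theta$.
\end{defi}

\begin{thm}\label{thm:walk}
  A decomposition of a convex polygon is the invariancy decomposition of a pLP if and only if all its walls
  are accessible. Every complex that decomposes a convex polygon has a strict expansive motion.
\end{thm}
\begin{proof}
  At a T-node the two admissible outgoing arcs point in opposite directions. At any other interior node all
  outgoing arcs are admissible, and consecutive ones form angles smaller than $\pi$. In both cases the node
  $v$ has positive probabilities $p(v,u)$ on its admissible arcs with $\sum_up(v,u)u=v$.

  Consider the random walk with these probabilities, stopped on arrival at a boundary node. The nodes that
  can be reached from a given interior node include a boundary node, because an extreme point of their convex
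  hull cannot be interior. The walk thus has finite expected length. Start one walk along each arc that leaves
  a boundary node, and let $f(v,u)$ be the expected total number of traversals of $(v,u)$. At an interior node
  $f(v,u)=p(v,u)\sum_{u'}f(u',v)$, so $f$ is balanced. It is positive on every arc used by an admissible walk
  from the boundary.

  If all walls are accessible, Lemma~\ref{lem:flow} and Theorem~\ref{thm:criterion} now provide the pLP. A
  complex has no T-nodes, so the path from any node to the boundary can be reversed. Then $f$ is positive on
  all arcs and the motion is strict.

  For the converse, let $f$ be any balanced flow. The inadmissible arcs leaving a T-node point into an open
  half-plane bounded by the line of the admissible ones, so they carry no flow by~\eqref{eq:balance}. Let $U$
  be the set of nodes that no admissible walk from the boundary reaches. These nodes are interior. No flow
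  enters $U$, and by conservation none leaves it. Hence each node of $U$ with positive outflow is a convex
  combination of other such nodes. The convex hull of these nodes has no extreme point, so there are none.
  Each arc of an inaccessible wall is inadmissible or starts in $U$. Such a wall carries no flow, and so no
  expansive motion is separating.
\end{proof}

\begin{ex}
  Cut a square into four rectangles arranged as a windmill around a central square. Every wall is accessible,
  so this is the invariancy decomposition of a pLP. Now cut a square by two vertical chords and one horizontal
  segment joining them. The horizontal wall is inaccessible, so this is not the invariancy decomposition of
  any pLP.
\end{ex}

\section{Realization of polyhedral complexes}\label{sec:real}

The program in the proof of Theorem~\ref{thm:criterion} is degenerate, and its bases may subdivide the cells.
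From a strict motion we now obtain exactly one basis for each cell.

\subsection{Triangulations in general position}\label{sec:triang}

\begin{thm}\label{thm:triang}
  Let $K$ be a triangulation of a $d$-polytope that has $m$ vertices and a strict expansive motion. Then $K$
  is realized by a pLCP in general position with a skew-symmetric matrix of order $m$. In particular, this
  holds for every triangulation of a convex polygon.
\end{thm}
\begin{proof}
  For vertices $u,v$ define
  \[
    W_{uv}:=\tfrac12\Big(\max_{P\ni v}\omega_P(v,u)+\min_{R\ni u}\omega_R(v,u)\Big)\enspace.
  \]
  The matrix $W$ is skew-symmetric. By~\eqref{eq:expansive} the maximum is at most the minimum. We claim that
  for $v\in P$
  \begin{equation}\label{eq:W}
    W_{uv}\ge\omega_P(v,u),\quad\text{with equality if and only if }u\in P\enspace.
  \end{equation}
  The inequality is clear. If $u\in P$, then the minimum is at most $\omega_P(v,u)$, which gives equality.
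  Conversely, equality gives $\Delta_{PR}(v,u)=0$ for some $R\ni u$, and then $u\in P$ by strictness.

  Let $V$ be the matrix with columns $\hat v$, and consider the system
  \begin{equation}\label{eq:game}
    \mu=W\lambda-V^Ty,\quad V\lambda=\hat\theta,\quad \lambda,\mu\ge0,\quad\lambda^T\mu=0\enspace,
  \end{equation}
  where $y\in\real^{d+1}$ is free. For a cell $P$, let $B(P)$ index the variables $\lambda_u$ with $u\in P$ and
  $\mu_u$ with $u\notin P$. Since $P$ is a simplex, the two linear equations determine $y$ and these variables
  uniquely from $\hat\theta$ and the remaining ones. Doing this for one fixed cell puts~\eqref{eq:game} in the
  form~\eqref{eq:pLCP} with $n=m$. When $\hat\theta$ is replaced by $0$, the linear equations imply
  $\lambda^T\mu=0$. Thus $z^TMz=0$ for all $z$, and $M$ is skew-symmetric. The matrix $Q$ has rank $d$ because
  $\lambda$ determines $\theta$. Clearly $\Theta_f\subseteq\Theta$.

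  Each $B(P)$ is a complementary basis. By~\eqref{eq:W}, its basic solution consists of the barycentric
  coordinates $\lambda$ of $\theta$ in $P$, together with $y=\omega_P(\theta,\cdot)$ and
  \begin{equation}\label{eq:mu}
    \mu_u=\sum_{v\in P}\big(W_{uv}-\omega_P(v,u)\big)\lambda_v\enspace.
  \end{equation}
  For $u\notin P$ this is positive on all of $P$. So $\ERRE_{B(P)}=P$, and the pLCP realizes $K$.

  For general position it suffices to show that no other complementary basis is feasible anywhere. Let a
  complementary basis give a solution $(\lambda',\mu',y')$ at $\theta$, and let $U$ be the set of vertices $u$
  for which $\lambda_u$ is basic. Then $U$ affinely spans $\real^d$. Otherwise some $y\ne0$ would vanish on
  $U$, and $(\lambda,\mu)=(0,-V^Ty)$ would be a dependence among the basic columns.

  Let $c$ be the barycenter of $U$. Choose a cell $P$ that contains $\theta+t(c-\theta)$ for all small
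  $t\ge0$, and let $(\lambda,\mu,y)$ be its basic solution at $\theta$. By Theorem~\ref{thm:cross}, $\lambda'$
  vanishes outside $P$, so $\lambda'=\lambda$. The affine function $\eta:=y-y'$ satisfies
  $\eta(u)=\mu'_u-\mu_u$ at every vertex. It is therefore nonnegative on $P$, and
  $\eta(\theta)=\lambda^T\mu'=0$. It follows that $\eta(c)\ge0$. But $\eta(u)=-\mu_u\le0$ for $u\in U$. Hence
  $\mu$ vanishes on $U$, so $U$ is the vertex set of $P$ and the basis is $B(P)$.

  The last statement follows from Theorem~\ref{thm:walk}.
\end{proof}

\subsection{Arbitrary planar complexes}

When the cells are not simplices, barycentric coordinates are no longer available. We use instead that a
nonzero form in the plane has rank two.

\begin{lem}\label{lem:factor}
  Let $d=2$, fix a strict expansive motion, and let $P\ne R$ be cells. There are affine functions
  $\varphi_k,\psi_k$ such that
  \[
    \Delta_{PR}(\theta,\theta')=\sum_{k=1}^3\varphi_k(\theta)\psi_k(\theta')\enspace,
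  \]
  the $\psi_k$ are linearly independent and nonnegative on $R$, the $\varphi_k$ are nonzero and nonnegative on
  $P$, and $\varphi_3$ is positive on $P$.
\end{lem}
\begin{proof}
  Take $\theta_0\in\INT P$. By strictness $\Delta_{PR}(\theta_0,\cdot)>0$ on $R$. In particular
  $\Delta_{PR}\ne0$, so $\Delta_{PR}(\theta,\theta')=\det(L\hat\theta,L\hat\theta')$ for a surjective linear map
  $L:\real^3\to\real^2$. The vectors $L\hat\theta'$ with $\theta'\in R$ lie in an open half-plane and span
  $\real^2$. They generate a cone with two independent generators $L\hat r_1$ and $L\hat r_2$, where
  $r_1,r_2\in R$. Write $L\hat\theta'=\alpha_1(\theta')L\hat r_1+\alpha_2(\theta')L\hat r_2$. The affine
  functions $\alpha_1,\alpha_2$ are independent, are nonnegative on $R$, and have no common zero there. With
  $\beta_k:=\Delta_{PR}(\cdot,r_k)$ we have
  \[
    \Delta_{PR}(\theta,\theta')=\beta_1(\theta)\alpha_1(\theta')+\beta_2(\theta)\alpha_2(\theta')\enspace,
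  \]
  and both $\beta_k$ are nonnegative on $P$ and positive at $\theta_0$.

  Since $\Delta_{PR}(r_1,r_2)\neq0$, the points $r_1,r_2$ are not both in $P$. Say $r_2\notin P$. Then
  $\beta_2>0$ on $P$ by strictness. Choose $t>0$ with $\beta_2-t\beta_1>0$ on $P$, and put
  \[
    \varphi_1=\varphi_2=\beta_1,\quad\varphi_3=\beta_2-t\beta_1,\quad
    \psi_{1,2}=\tfrac12(\alpha_1+t\alpha_2)\pm\gamma,\quad\psi_3=\alpha_2\enspace.
  \]
  Here $\gamma$ is an affine function outside the span of $\alpha_1,\alpha_2$. As $\alpha_1+t\alpha_2>0$ on
  $R$, we can take $\gamma$ so small that $\psi_1,\psi_2\ge0$ on $R$.
\end{proof}

\begin{thm}\label{thm:complex}
  Every complex $K$ that decomposes a convex polygon is realized by a pLP. If $K$ has $N$ cells and the
  polygon has $l$ sides, then the matrix can be taken of order $3N(N-1)+l$.
\end{thm}
\begin{proof}
  Take a strict expansive motion by Theorem~\ref{thm:walk}. For each ordered pair $P\ne R$ let
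  $\varphi^{PR}_k,\psi^{PR}_k$ be as in Lemma~\ref{lem:factor}. Introduce a free vector $X_R\in\real^3$ for each
  cell. For a small $\delta>0$ define the linear functions
  \[
    t_P(X):=\sum_{R\ne P}\psi_3^{PR}(X_R),\qquad s_k^{PR}(X):=\psi_k^{PR}(X_R)+\delta\,t_P(X)\enspace.
  \]
  Let $h_1\geq 0,\dots,h_l\ge0$ be the inequalities of the sides of $\Theta$. The program is
  \begin{equation}\label{eq:bigLP}
    \begin{array}{rl}
      \min&\sum_R\omega_R(\theta,X_R)\\[2pt]
      \text{s.t.}&\sum_RX_R=\hat\theta,\\[2pt]
      &s_k^{PR}(X)\ge0\quad\text{for all }P\ne R\text{ and }k=1,2,3,\\[2pt]
      &h_j(\theta)\ge0\quad\text{for }j=1,\dots,l\enspace.
    \end{array}
  \end{equation}
  Fix a cell $P$, and call the $3(N-1)$ functions $s_k^{PR}$ its \emph{block}. We check three properties.

  First, the block is a system of coordinates on the affine space $\sum_RX_R=\hat\theta$. It depends only on
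  the $3(N-1)$ entries of the $X_R$ with $R\neq P$. If it vanishes, then summing over $R$ for $k=3$ gives
  $(1+\delta(N-1))t_P=0$. The independence of the $\psi_k^{PR}$ then gives $X_R=0$ for all $R\ne P$.

  Second, where the block vanishes we have $X_P=\hat\theta$, and for $\theta\in\INT P$ all other inequalities
  are strict. Indeed, for $P'\ne P$ we get $s_k^{P'R}\ge\delta t_{P'}=\delta\psi_3^{P'P}(\theta)>0$.

  Third, the objective is a combination of the block whose coefficients are positive on $\INT P$. Put
  \[
    \tau:=\frac{\delta}{1+\delta(N-1)}\sum_{R\ne P}\sum_k\varphi_k^{PR},\qquad
    y_1^{PR}:=\varphi_1^{PR},\quad y_2^{PR}:=\varphi_2^{PR},\quad y_3^{PR}:=\varphi_3^{PR}-\tau\enspace.
  \]
  These affine functions are positive on $\INT P$ when $\delta$ is small, and one $\delta$ serves all cells.
  By the choice of $\tau$ the multiples of $t_P$ cancel in the following sum, so that for every $\theta$
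  \begin{equation}\label{eq:cost}
    \sum_{R\ne P}\sum_ky_k^{PR}(\theta)s_k^{PR}(X)=\sum_{R\ne P}\Delta_{PR}(\theta,X_R)=\sum_R\omega_R(\theta,X_R)\enspace.
  \end{equation}
  The last step uses $\sum_RX_R=\hat\theta$ and $\omega_P(\theta,\theta)=0$.

  Now use the block of one fixed cell as the vector of variables. By the first property and~\eqref{eq:cost},
  this puts~\eqref{eq:bigLP} in the form~\eqref{eq:pLP}. The variables of its pLCP are the slacks and the
  multipliers of the $3N(N-1)+l$ inequalities. The $h_j(\theta)$ are components of $q(\theta)$, so $Q$ has rank
  two, and $\Theta_f\subseteq\Theta$. Let $B(P)$ consist of the multipliers of the block of $P$ and the slacks
  of all other inequalities. It is a complementary basis by the first property. By the other two, its basic
  variables are positive on $\INT P$. Thus $P\subseteq\ERRE_{B(P)}\subseteq\Theta$. By Remark~\ref{rem:unique}
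  this region misses the interior of every other cell, so it equals $P$.
\end{proof}

\section{Decompositions that do not occur}\label{sec:obstr}

In this section $M$ is any sufficient matrix. By Theorem~\ref{thm:valiaho} it belongs to $\Pstar(\kappa)$ for
some $\kappa\geq0$, and we put $C:=1+4\kappa$. When the pLCP yields a decomposition, we write $x^P$ for
$x^{B(P)}$ and use the vectors $\xi^P$ of Definition~\ref{def:yield}.

\subsection{Propagation of complementarity}

\begin{lem}\label{lem:exchange}
  Let $Ax=Ax'$ and $Ay=Ay'$, and let the four vectors $x\circ y$, $x\circ y'$, $x'\circ y$, $x'\circ y'$ be
  nonnegative. Suppose that $x,x'$ are supported on a common complementary set, or that $y,y'$ are. Then
  \[
    \ip{x}{y'}+\ip{x'}{y}\le C\big(\ip{x}{y}+\ip{x'}{y'}\big)\enspace.
  \]
\end{lem}
\begin{proof}
  By symmetry we may assume the first alternative. For $t>0$ the vector $k=(x-x')+t(y-y')$ is in the kernel of
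  $A$. The definition of $\Pstar(\kappa)$ says that $r=k\circ k$ satisfies
  $\sum r_i+4\kappa\sum\max(r_i,0)\ge0$. Since $(x-x')\circ(x-x')=0$, dividing by $2t$ and letting $t\to0$
  gives the same inequality for
  \[
    r=(x\circ y+x'\circ y')-(x\circ y'+x'\circ y)\enspace.
  \]
  The positive part of this vector is at most the first bracket, and the claim follows.
\end{proof}

For a solution $p$, define the convex set
\[
  F(p):=\{\theta\mid\text{there is }y\ge0\text{ with }Ay=q(\theta)\text{ and }\ip{p}{y}=0\}\enspace.
\]
Both obstructions rest on the next lemma, which passes from the corners of a simplex to its interior.

\begin{lem}\label{lem:simplex}
  Let the pLCP yield $K$, and let $T=\conv(v_0,\dots,v_d)$ be a $d$-simplex each of whose edges lies in a
  cell. Suppose that each $v_i$ has a solution $p_i$ such that $F(p_i)$ contains a neighborhood of $v_i$ in
  $T$. Then the following hold.
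  \begin{enumerate}
  \item All solutions at all points of $\INT T$ are supported on one complementary set.
  \item If $x$ is a solution at $\theta\in\INT T$ and the cell $P$ meets $\INT T$, then $x\circ\xi^P\ge0$. If
    moreover $\ip{x}{\xi^P}=0$, then $\theta\in P$.
  \end{enumerate}
\end{lem}
\begin{proof}
  Let $[v_i,v_j]$ lie in the cell $R$. For $\theta$ on this edge and close to $v_i$, take $y$ as in the
  definition of $F(p_i)$. Lemma~\ref{lem:exchange} for the pairs $(p_i,x^R(v_i))$ and $(y,x^R(\theta))$ gives
  $\ip{p_i}{x^R(\theta)}=0$. This expression is affine in $\theta$, so $\ip{p_i}{x^R(v_j)}=0$. In the same way
  $\ip{p_j}{x^R(v_i)}=0$. The lemma for the pairs $(p_i,x^R(v_i))$ and $(x^R(v_j),p_j)$ now gives
  $\ip{p_i}{p_j}=0$.

  Hence the affine map $p(\cdot)$ with $p(v_i)=p_i$ gives a solution at every point of $T$. Let $x$ and
  $\tilde x$ be solutions at $\theta,\tilde\theta\in\INT T$. We have $\ip{x}{p(\theta)}=0$, and all barycentric
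  coordinates of $\theta$ are positive. So $\ip{x}{p_i}=0$ for every $i$, and likewise for $\tilde x$.
  Lemma~\ref{lem:exchange} for the pairs $(x,p(\theta))$ and $(p(\tilde\theta),\tilde x)$ gives
  $\ip{x}{\tilde x}=0$. This proves the first statement.

  For the second, let $x_j>0$. Then $x^P_{\bar\jmath}$ vanishes on $P\cap\INT T$, and hence identically.
  Therefore $\xi^P_{\bar\jmath}>0$ if $\bar\jmath\in B(P)$, while $\xi^P_{\bar\jmath}=0$ otherwise. So
  $x\circ\xi^P\ge0$. If this vector is zero, then $x$ is supported on $B(P)$, and $\theta\in\ERRE_{B(P)}=P$.
\end{proof}

\subsection{A planar decomposition that is not a complex}

\begin{thm}\label{thm:ten}
  Let $K$ be a decomposition of a convex polygon, and let $T$ be a triangle each of whose edges lies in a
  cell. Suppose that each vertex $v$ of $T$ lies in the relative interior of an edge of a cell, and that the
  line through this edge meets $T$ only in $v$. If $\INT T$ contains a T-node, then no pLCP with a sufficient
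  matrix yields $K$. There is such a decomposition of a hexagon into ten triangles.
\end{thm}
\begin{proof}
  Suppose that a pLCP yields $K$. Let the vertex $v$ of $T$ lie inside the edge $[a,a']$ of the cell $O$. Let
  $R$ be a cell containing an edge $[v,v']$ of $T$, and put $p:=x^R(v)$. Then $v'\in F(p)$. Also
  $\ip{p}{x^O(v)}=0$, and $x^O(v)$ is a positive combination of $x^O(a)$ and $x^O(a')$, so $a,a'\in F(p)$. Thus
  $F(p)$ contains $\conv(a,a',v')$, which contains a neighborhood of $v$ in $T$. Lemma~\ref{lem:simplex}
  applies.

  Let $u\in\INT T$ be a vertex of a cell $P$ that lies inside an edge of a cell $P'$. By
  Lemma~\ref{lem:simplex} we may apply Lemma~\ref{lem:exchange} to the pairs $(x^P(u),x^{P'}(u))$ and
  $(\xi^P,\xi^{P'})$. This gives $\ip{x^{P'}(u)}{\xi^P}=0$. On that edge of $P'$, the affine function
  $\ip{x^{P'}(\theta)}{\xi^P}$ is nonnegative near $u$ and zero at $u$, so it vanishes. By
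  Lemma~\ref{lem:simplex}, $P$ contains the points of the edge on both sides of $u$ and close to it. This is
  impossible, since $u$ is a vertex of $P$.

  For the example, cut the triangle $(0,0),(12,0),(0,12)$ into four by joining the midpoints of its sides, and
  let $T$ be the middle piece. On the three full sides attach triangles with apexes $(6,-1)$, $(7,7)$ and
  $(-1,6)$, which gives a convex hexagon. Cut $T$ into three by joining $(4,4)$ to its vertices. Finally cut
  along the segment from $(6,0)$ to $(5,5)$, so that $(5,5)$ becomes a T-node.
\end{proof}

\subsection{Triangulations in dimension three and higher}

Fix $r>C^2$ and put $(\alpha,\beta,\gamma):=(r^3,r,1)/(r^3+r+1)$. Given a tetrahedron $\conv(v,a_1,a_2,a_3)$,
define, with indices modulo three,
\[
  b_i:=\alpha a_i+\beta a_{i+1}+\gamma a_{i+2},\qquad O_i:=\conv(v,a_i,a_{i+1},b_{i+1})\enspace.
\]
We call $O_1,O_2,O_3$ a \emph{pinwheel} with apex $v$, and the given tetrahedron its \emph{hull}. It is a cone
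over a strongly twisted version of the standard obstruction to regularity~\cite{DRS}.

Let $t_i$ be the barycentric coordinate of $a_i$ in the hull. On $O_i$ we have $t_{i+2}\le rt_i$ and
$t_{i+1}\ge r^2t_{i+2}$. It follows that $O_i\cap O_{i+1}=[v,a_{i+1}]$, and that the \emph{axis}
$t_1=t_2=t_3>0$ misses all three tetrahedra.

\begin{lem}\label{lem:pinwheel}
  Let the pLCP yield a decomposition having a pinwheel among its cells, and write $x^i:=x^{O_i}$. Let $p_i$ be
  supported on $B(O_i)$, with $Ap_1=Ap_2=Ap_3$ and $p_i\circ x^j(\theta)\ge0$ for all $i,j$ and $\theta\in O_j$.
  Suppose that the three $p_i$ are supported on a common complementary set, or that all these vectors
  $x^j(\theta)$ are. Then $\ip{p_1}{x^2(a_3)}=0$.
\end{lem}
\begin{proof}
  Put $s_i:=\ip{p_i}{x^{i+1}(a_{i+2})}$ and $s'_i:=\ip{p_i}{x^{i+2}(a_{i+2})}$. These numbers are nonnegative.
  Lemma~\ref{lem:exchange} for the pairs $(x^{i+1}(a_{i+2}),x^{i+2}(a_{i+2}))$ and $(p_i,p_{i+2})$ gives
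  $s'_i\le Cs_i$. Next let
  \[
    y:=x^i(b_{i+1}),\qquad y':=\alpha x^{i+1}(a_{i+1})+\beta x^{i+1}(a_{i+2})+\gamma x^i(a_i)\enspace,
  \]
  so that $Ay=Ay'=q(b_{i+1})$. We have $\ip{p_i}{y}=0$, $\ip{p_{i+1}}{y'}=\gamma s'_{i+1}$ and
  $\ip{p_i}{y'}\ge\beta s_i$. The lemma for the pairs $(p_i,p_{i+1})$ and $(y,y')$ gives
  $\beta s_i\le C\gamma s'_{i+1}$. Hence $rs_i\le C^2s_{i+1}$ for all $i$, and $r>C^2$ forces $s_1=s_2=s_3=0$.
\end{proof}

\begin{thm}\label{thm:three}
  For every $\kappa\ge0$ and $d\ge3$ there is a triangulation of the $d$-simplex that is yielded by no pLCP
  with a $\Pstar(\kappa)$-matrix, of any order.
\end{thm}
\begin{proof}
  Let $d=3$ and take a tetrahedron $T$. At each vertex $v$ of $T$ place a pinwheel with apex $v$ that meets $T$
  only in $v$ and whose hull contains a neighborhood of $v$ in $T$. To do so, map three independent directions
  close to the axis of a pinwheel affinely to the three edge directions of $T$ at $v$. Shrink the four
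  pinwheels towards their apexes until they are disjoint. Add a fifth pinwheel whose hull lies in $\INT T$.
  The fifteen tetrahedra and the six edges of $T$ generate a simplicial complex. By Theorem~\ref{thm:bing} it
  is a subcomplex of a triangulation $K$ of a large simplex.

  Suppose that a pLCP with $M\in\Pstar(\kappa)$ yields $K$. At a vertex $v$ of $T$, apply
  Lemma~\ref{lem:pinwheel} with the solutions $p_i=x^i(v)$. It shows that $a_3\in F(p_1)$. Since $F(p_1)$ also
  contains $O_1$, it contains the hull. So Lemma~\ref{lem:simplex} applies to $T$. Its two statements allow us
  to apply Lemma~\ref{lem:pinwheel} to the fifth pinwheel with $p_i=\xi^{O_i}$. We obtain
  $\ip{\xi^{O_1}}{x^2(a_3)}=0$, and hence $a_3\in O_1$ by Lemma~\ref{lem:simplex}. This contradicts
  $t_3\le rt_1$ on $O_1$.

  For $d>3$, take the $(d-3)$-fold pyramid over $K$. A three-dimensional affine subspace parallel to the base
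  and passing through the interior meets the interior of every cell, and cuts out a homothetic copy of $K$. A
  basic variable that vanishes on this subspace vanishes identically, being nonnegative on its cell. So a pLCP
  yielding the pyramid restricts to one with the same matrix yielding a copy of $K$, which is impossible.
\end{proof}

\section{Example}\label{sec:example}

We illustrate Theorem~\ref{thm:triang} on the standard non-regular triangulation~\cite{DRS}. In the plane of
points of $\real^3$ with coordinate sum $4$, let
\[
  a_1=(4,0,0),\ a_2=(0,4,0),\ a_3=(0,0,4),\quad b_1=(2,1,1),\ b_2=(1,2,1),\ b_3=(1,1,2)\enspace.
\]
The seven cells are $b_1b_2b_3$ and, with indices modulo three, $a_ia_{i+1}b_{i+1}$ and $a_ib_ib_{i+1}$. Since
$a_i+4b_{i+1}=a_{i+1}+4b_i$, a convex lifting $h$ would satisfy $h(a_i)+4h(b_{i+1})<h(a_{i+1})+4h(b_i)$. These
three inequalities sum to $0<0$.

In system~\eqref{eq:game}, with the vertices in the order above, take
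\[
  W=\begin{bmatrix}
    0&0&0&4&6&2\\
    0&0&0&2&4&6\\
    0&0&0&6&2&4\\
    -4&-2&-6&0&1&-1\\
    -6&-4&-2&-1&0&1\\
    -2&-6&-4&1&-1&0
  \end{bmatrix}\enspace.
\]
As in~\eqref{eq:mu}, each basic variable $\mu_u$ of a cell is a combination of its three barycentric
coordinates. Up to cyclic symmetry the coefficients are
\[
  \begin{array}{c|lll}
    \text{cell}&\multicolumn{3}{c}{\text{vertex $u$ and coefficients of }\mu_u}\\ \hline
    a_1a_2b_2&a_3:(24,16,16)&b_1:(2,2,1/2)&b_3:(10,2,7/2)\\
    a_1b_1b_2&a_2:(8,2,2)&a_3:(8,14,12)&b_3:(4,4,2)\\
    b_1b_2b_3&a_1:(4,2,6)&a_2:(6,4,2)&a_3:(2,6,4)
  \end{array}
\]
They are all positive. Apart from skew-symmetry, this is the only property of $W$ used in the proof of
Theorem~\ref{thm:triang}. The seven triangles are therefore the critical regions of a skew-symmetric pLCP of
order six in general position.

\section{Conclusion}

For linear programs with parameters in both the cost and the right hand side, expansive motions play the role
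that convex liftings play when only one of the two varies. Every planar complex has such a motion. Hence an
algorithm for two-parameter problems must be prepared for every planar complex, and for every planar
triangulation even under general position. Decompositions that are not facet-to-facet, and triangulations in
higher dimension, are subject to obstructions that no choice of lexicographic perturbation removes.

Three questions are not settled here. The triangulation of Theorem~\ref{thm:three} depends on $\kappa$, so
every complex in higher dimension might still be realized by some sufficient matrix, necessarily with
unbounded $\kappa$. We have not determined which planar complexes other than triangulations can be realized
in general position. Finally, accessibility of all walls is necessary for a planar decomposition with T-nodes
to be realized by a pLP, but we have proved it sufficient only for being an invariancy decomposition.

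\appendix
\section{Results used from the literature}\label{app}

\subsection*{Sufficient matrices}
A square matrix $M$ is \emph{column sufficient} if no $z$ makes all products $z_i(Mz)_i$ nonpositive and one
of them negative. It is \emph{sufficient} if $M$ and $M^T$ are both column sufficient. For $\kappa\ge0$, the
class $\Pstar(\kappa)$ of~\cite{KMNY} consists of the matrices with
\[
  z^TMz+4\kappa\sum_i\max\big(z_i(Mz)_i,0\big)\ge0\qquad\text{for all }z\enspace.
\]
Thus $\Pstar(0)$ is the class of positive semidefinite matrices, not necessarily symmetric, and it contains
the skew-symmetric ones.

\begin{thm}[{\cite[Section~3.5]{CPS}}]\label{thm:cross}
  If $M$ is column sufficient, then any two solutions $(w,z)$ and $(w',z')$ for the same right hand side
  satisfy $w^Tz'=w'^Tz=0$.
\end{thm}

\begin{thm}[{\cite{Val}; see also~\cite[Theorem~1.4]{EV}}]\label{thm:valiaho}
  A matrix is sufficient if and only if it belongs to $\Pstar(\kappa)$ for some $\kappa\ge0$.
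\end{thm}

\subsection*{Extension of simplicial complexes}
\begin{thm}[{\cite[Section~I.2]{Bing}; see also~\cite[Lemma~5.1]{AP}}]\label{thm:bing}
  Every finite geometric simplicial complex in the interior of a three-dimensional simplex is a subcomplex of
  a triangulation of that simplex.
\end{thm}

\end{document}
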